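# Tracking Ramp-Limited Regulation Signals Without a Forecast: A Universal Cost Bound for Regenerative On/Off Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible loads can supply regulation to the grid by randomizing their decisions in response to one broadcast signal. This paper asks how much that architecture loses against a controller that sees every load and knows the entire reference in advance. The loads are identical finite Markov chains with a known model, started in steady state. Cost is relative entropy from nominal behavior, and mean aggregate power must follow the reference exactly. References may have any length and may cover any compact part of the interior of the steady-state power range, subject to a sufficiently small, load-dependent ramp limit.

We identify the optimal competitive ratio, as the ramp limit tends to zero, for every load that can track such references. It is approached by a decentralized rule with a finite-order filter at each load. The main result is that, among on/off loads that regenerate when they switch, this ratio is bounded by an absolute constant, whatever the number of states and the switching statistics. The general constant is large ($1.5\times10^8$). For pool pumps with unimodal, non-deterministic on and off durations it is $140$, and it is $4$ if the two durations also have the same law. Smooth memoryless designs admit no absolute bound.

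## I. Introduction

Wind and solar generation have increased the need for resources that can follow a regulation signal. Meyn, Barooah, Bušić, Chen and Ehren [1] proposed a way to obtain this service from deferrable loads. A balancing authority (BA) broadcasts a scalar, and each load responds by perturbing the transition probabilities of a Markov chain. Following Todorov [2], the inconvenience to the consumer is measured by relative entropy. For pool pumps they found numerically that the linearized aggregate is minimum phase, and that slow signals can be tracked over essentially the whole power range.

The local rule in [1] is optimal for a constant broadcast. When the reference varies, a controller with a forecast has an advantage. It can, for example, arrange for many pumps to be ready to switch when a ramp arrives. How much more must consumers pay if there is no forecast and no central control?

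We answer this for identical loads that start in steady state and must track the reference exactly in the mean. References may have large amplitude, but obey a small ramp limit. This limit depends on the load, the amplitude range and the tolerance in the ratio, and we do not quantify it. We assume throughout a nondegeneracy condition that is necessary for tracking even with a forecast.

(i) The best competitive ratio, as the ramp limit tends to zero, is an explicit number $\kappa$. When $\kappa$ is finite, a scalar broadcast and a filter at each load come arbitrarily close to it, and no causal centralized controller does better (Theorem 2.3).

(ii) For every on/off load that regenerates when it switches, $\kappa<1.5\times10^8$. For pools with unimodal, non-deterministic durations, $\kappa<140$, and $\kappa\le4$ in the symmetric case (Theorem 3.1). The last two bounds cover the two scenarios simulated in [1].

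(iii) The filter is needed. Smooth memoryless designs have an unbounded competitive ratio over the class of pools, even if the BA has a forecast (Proposition 3.3).

The main contribution is (ii). Pools are far from reversible, and their resonances can be arbitrarily sharp and numerous. The proof rests on a growth estimate for probability generating functions that is unaffected by resonances, combined with the corona theorem.

Bušić and Meyn obtained positive-real linearizations for reversible loads [3] and for a "system perspective" design [4]. Mathias, Bušić and Meyn [5] flatten the response by placing a scalar inverse filter before a memoryless design. These papers do not compare the cost of tracking with the optimum. Our benchmark is the tracking problem of Chertkov, Chernyak and Deka [6], a penalized form of which is solved by Cammardella, Bušić and Meyn [7]. Both require the reference in advance. Guan, Raginsky and Willett [8] study online control with entropy cost, but measure regret against stationary policies. A ratio of causal to oracle cost appears in reserve procurement as the *price of causality* [9].

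The closest work in method is that of Goel and Hassibi [10] and Sabag, Lale and Hassibi [11], who determine the optimal competitive ratio of a given linear-quadratic system. Proposition 2.2 is a classical result of the same kind. Theorem 2.3 carries it over to a nonlinear population at large amplitude, and Theorem 3.1 bounds the ratio independently of the system. The linear coordinates used below are Manne's [12]. The idea of running a population model at each load appears in [13] and is discussed in [7].

Section II develops the general theory, and Section III treats regenerative loads and pools. Open questions are listed in Section IV. The proof of Theorem 2.3 is in the Appendix.

## II. Optimal control with and without a forecast

### A. Control architecture and benchmark

A load has a finite state space $\mathsf X$ and consumes power $\mathcal U(x)$ in state $x$. At step $t\ge1$ it chooses an action $A_t$ from a finite set. Nature then draws $X_t$ from $Q(X_{t-1},A_t;\cdot)$. The nominal policy is $\phi_0(a\mid x)$. Its transition matrix $P_0$ is assumed irreducible and aperiodic, with invariant pmf $\pi_0$. Put $y^0=\pi_0(\mathcal U)$ and $\nu_0(x,a)=\pi_0(x)\phi_0(a\mid x)$, and let $\mathsf E$ be the support of $\nu_0$. The model of [1] is the case of deterministic $Q$.

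(i) *Strategies.* There are $N$ loads, with independent initial states of law $\pi_0$. A strategy draws the $N$ actions at each step from a joint law that may depend on the history of all loads. Nature acts independently on each load. Let $p$ be the resulting law of states and actions up to time $T$, and $p_0$ the nominal law. The cost is $J=N^{-1}D(p\|p_0)$. The strategy *tracks* $r=(r_1,\dots,r_T)$ if
$$\mathbb E[y_t]=y^0+r_t\quad(1\le t\le T),\qquad y_t=\frac1N\sum_{i=1}^N\mathcal U(X^i_t).$$
The benchmark $J^*(r)$ is the infimum of $J$ over all $N$ and all strategies that track $r$.

(ii) *References.* A pmf $\nu$ on $\mathsf E$ with state marginal $\mu$ is *stationary* if $\nu Q=\mu$. Its *output* is $\mu(\mathcal U)-y^0$. These outputs form an interval $\mathsf Y$. Fix a compact interval $\mathsf Y_0$ in the interior of $\mathsf Y$, with $0$ in the interior of $\mathsf Y_0$. Let $\mathcal R_\varepsilon$ consist of all finite sequences in $\mathsf Y_0$ with $|r_t-r_{t-1}|\le\varepsilon$, where $r_0=0$. This class contains small signals of every frequency as well as large slow ones.

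(iii) *Causal controllers.* A controller assigns a strategy to each $r\in\mathcal R_\varepsilon$, for a fixed $N$. It is *causal* if its rule at step $t$ depends on $r$ only through $r_1,\dots,r_t$. It is *$\gamma$-competitive* if it tracks every $r\in\mathcal R_\varepsilon$ with $J\le\gamma J^*(r)$.

A strategy of finite cost never leaves $\mathsf E$. It therefore respects any hard constraint built into the nominal model, such as a minimum or maximum run time.

### B. Load model in linear coordinates

Let $\mathcal H$ be the space of functions $u$ on $\mathsf E$ with $\sum_a\phi_0(a\mid x)u(x,a)=0$ for each $x$. Its inner product is $\langle u,v\rangle=\sum\nu_0uv$. For complex vectors, $\langle\cdot,\cdot\rangle$ is extended bilinearly and $\|\cdot\|$ is the Hermitian norm. A pmf $\nu$ on $\mathsf E$ with state marginal $\mu$ has a unique representation $\nu=\mu\phi_0+\nu_0u$ with $u\in\mathcal H$. Its one-step cost
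$$c(\nu)=\sum_{x,a}\nu(x,a)\log\frac{\nu(x,a)}{\mu(x)\phi_0(a\mid x)}$$
is convex and continuous in $\nu$.

A function of $z$ is called *stable* if it is real-rational with no pole in $|z|\le1$. It acts on sequences by causal convolution, with $z$ as the unit delay. With expectations under the nominal model, define the stable $\mathcal H$-valued function $K(z)=\sum_{k\ge0}K_kz^k$ by
$$K_k(x,a)=\mathbb E[\mathcal U(X_{k+1})\mid X_0=x,A_1=a]-\mathbb E[\mathcal U(X_{k+1})\mid X_0=x].$$

**Proposition 2.1.** *For a strategy of finite cost, let $\nu_t=\mu_{t-1}\phi_0+\nu_0u_t$ be the law of $(X^i_{t-1},A^i_t)$, averaged over $i$. Then*
$$\mu_0=\pi_0,\qquad \mu_t=\mu_{t-1}P_0+(\nu_0u_t)Q,\tag{1}$$
$$\mathbb E[y_t]-y^0=(Ku)_t=\sum_{k=0}^{t-1}\langle K_k,u_{t-k}\rangle,\qquad J\ge\sum_{t=1}^Tc(\nu_t).\tag{2}$$
*Conversely, let $u$ be a sequence in $\mathcal H$ for which (1) makes every $\nu_t$ positive on $\mathsf E$. Loads that independently use the policy $\phi_t(a\mid x)=\nu_t(x,a)/\mu_{t-1}(x)$ realize these laws, with $J=\sum_tc(\nu_t)$.*

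*Proof.* Equation (1) says that $\mu_t=\nu_tQ$. Iterating it gives the first part of (2), because $u_t$ is orthogonal to functions of $x$ alone.

By the chain rule, $D(p\|p_0)$ is the sum over $t$ of the expected divergence of the joint action law from a product of nominal policies. Divergence from a product is at least the sum of the marginal divergences. Convexity, applied over histories and then over $i$, gives the bound on $J$. Each step is an equality when the loads independently use a common Markov policy. ∎

We impose the following condition.

**(A)** $K$ has no zero on the unit circle.

A zero anywhere in the closed disk prevents tracking. Indeed, suppose $K(z_0)=0$ with $|z_0|\le1$. The $u_t$ are uniformly bounded, so every tracked reference satisfies
$$\Big|\sum_{t\le T}z_0^{t-1}r_t\Big|=\Big|\sum_{s\le T}\sum_{k>T-s}z_0^{s+k-1}\langle K_k,u_s\rangle\Big|\le C|z_0|^T .$$
For large $T$ this excludes an arbitrarily small pulse if $|z_0|<1$, and an arbitrarily small sinusoid if $|z_0|=1$.

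### C. Design

For a finitely supported real sequence $\lambda$ on $\mathbb Z$, write $(K^*\lambda)_t=\sum_k\lambda_{t+k}K_k$ and
$$\mathcal V(\lambda)=\sum_{t\in\mathbb Z}\|(K^*\lambda)_t\|^2,\qquad \mathcal V_+(\lambda)=\sum_{t\ge1}\|(K^*\lambda)_t\|^2 .$$
Define
$$\kappa=\kappa[K]=\sup_{\lambda}\ \inf_{\lambda'}\ \frac{\mathcal V(\lambda-\lambda')}{\mathcal V_+(\lambda)},\tag{3}$$
where $\lambda\ne0$ is supported on $t\ge1$ and $\lambda'$ on $t\le0$.

When $Q$ is deterministic, (3) has a simple meaning. Let $F=\sum_t\lambda_t\mathcal U(X_t)$ for the stationary nominal chain. Its martingale increments are $(K^*\lambda)_t(X_{t-1},A_t)$. The minimized numerator in (3) is thus the least mean-square error in predicting $F$ linearly from past power consumption. The denominator is the least error of any predictor that sees the past states.

**Proposition 2.2.** *Let $K$ be any stable vector function satisfying (A), and let $0<\gamma<\infty$. Then $\kappa[K]\le\gamma$ if and only if there is a bounded analytic $M$ on the disk with*
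$$\langle K,M\rangle=1,\qquad \kappa_M:=\operatorname*{ess\,sup}_{|z|=1}\|K(z)\|^2\|M(z)\|^2\le\gamma.\tag{4}$$
*If $\kappa[K]<\gamma$, then $M$ can be chosen stable with $\kappa_M<\gamma$.*

*Proof.* Spectral factorization gives a scalar $W$, stable with stable inverse, such that $|W|=\|K\|$ on the circle. Put $\Theta=K/W$. Then $\mathcal V(\lambda)=\|W^*\lambda\|_2^2$. Both $W^*$ and its inverse preserve support in $t\le0$, so
$$\inf_{\lambda'}\mathcal V(\lambda-\lambda')=\|h\|_2^2,\qquad h=\mathbb 1_{t\ge1}W^*\lambda.\tag{5}$$
For $t\ge1$ we have $(K^*\lambda)_t=(\Theta^*h)_t$. As $\lambda$ varies, $h$ ranges over the nonzero finitely supported sequences on $t\ge1$. Hence $\kappa\le\gamma$ is equivalent to $T_\Theta T_\Theta^*\ge\gamma^{-1}\mathrm{Id}$, where $T_\Theta$ is multiplication by the row vector $\Theta$ on $H^2$.

The Toeplitz corona theorem [14], [15] states that this inequality holds if and only if $\langle\Theta,G\rangle=1$ has an analytic solution with $\|G\|_\infty^2\le\gamma$. Take $M=G/W$.

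For the last claim, choose $G$ with $\|G\|_\infty^2\le\kappa$. Averaging $G(z)$ and $\overline{G(\bar z)}$ makes its coefficients real. Since $\Theta$ is continuous on the closed disk, $\langle\Theta(z),G(\rho z)\rangle\to1$ uniformly as $\rho\uparrow1$. Approximate $G(\rho z)$ by a Taylor polynomial $\tilde G$ and take $M=\tilde G/\langle K,\tilde G\rangle$. ∎

It follows that $\kappa\ge1$, and that $\kappa$ is unchanged when $K$ is multiplied by a stable scalar with stable inverse.

We also use the corona theorem, with the estimate of Treil and Wick [16, Theorem 0.1]. If $\Theta$ is analytic and vector-valued, with $\delta\le\|\Theta(z)\|\le1$ on the disk and $0<\delta^2\le1/e$, then $\langle\Theta,G\rangle=1$ has an analytic solution with
$$\|G\|_\infty\le 8.39\,\delta^{-2}\log\delta^{-2}+\delta^{-1}.\tag{6}$$
The bound does not depend on the dimension. In particular, (A) and $\kappa<\infty$ hold together exactly when $K$ has no zero in the closed disk.

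The design consists of a stable $M$ with $\langle K,M\rangle=1$ and a Lipschitz map $\psi:\mathsf Y_0\to\mathcal H$ that vanishes near zero. The BA broadcasts $r_t$. Each load computes
$$u=Mr+(\mathrm{Id}-MK)\,\psi(r),\tag{7}$$
with $\psi$ applied termwise. It then updates (1) and uses the policy $\phi_t$ of Proposition 2.1. The identity $Ku=r$ holds for every $\psi$. The filter $M$ keeps the cost low near the nominal operating point, and $\psi$ does so far from it.

**Theorem 2.3.** *Suppose that (A) holds and $\kappa<\infty$.*

*(i) For each $\gamma>\kappa$ there are $M$, $\psi$ and $\varepsilon,\alpha>0$ with the following properties. For every $r\in\mathcal R_\varepsilon$, the design (7) gives $\nu_t\ge\alpha$ on $\mathsf E$. It is $\gamma$-competitive on $\mathcal R_\varepsilon$ for every $N$.*

*(ii) If $\gamma<\kappa$, no causal controller is $\gamma$-competitive on $\mathcal R_\varepsilon$, for any $\varepsilon>0$ and any $N$.*

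The proof is given in the Appendix.

### D. Aggregate model

The same design is accurate for a finite population, also under feedback.

**Proposition 2.4.** *Use the design of Theorem 2.3(i). Allow the BA to choose each $r_t$ from past observations, subject to $r\in\mathcal R_\varepsilon$. Then $\mathbb E[(y_t-y^0-r_t)^2]\le C/N$, with $C$ independent of $t$, $N$ and the feedback law.*

*Proof.* Let $P_t$ be the transition matrix under $\phi_t$. On every sample path, $\mu_t=\mu_{t-1}P_t$ and $\mu_t(\mathcal U)=y^0+r_t$. The difference between the empirical distribution and $\mu_t$ satisfies $e_t=e_{t-1}P_t+\Delta_t$. Conditional independence of the loads shows that $e_0$ and $\Delta_t$ have mean square $O(1/N)$.

We have $P_t\ge\alpha P_0$, and some power of $P_0$ is positive. A product of $k$ of the matrices $P_t$ therefore contracts zero-sum vectors by a factor $C\rho^k$, with $\rho<1$. Minkowski's inequality completes the proof. ∎

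## III. Regenerative loads and pools

An on/off load has $\mathsf X=\mathsf X_\oplus\cup\mathsf X_\ominus$, a disjoint union of nonempty sets, and $\mathcal U$ is the indicator of $\mathsf X_\oplus$. The actions are *stay* and *switch*. After *stay*, the state moves within its current mode according to an arbitrary kernel. The load is *regenerative* if, after a switch into mode $m$, the state is drawn from a fixed pmf $\rho_m$ on $\mathsf X_m$. The nominal switching probability $q(x)$ may be anywhere in $[0,1]$.

The *pool* of [1] is the case in which the state $(m,i)$ records the mode and the time spent in it. It is specified by the laws of two bounded durations $\tau_\oplus,\tau_\ominus\ge1$. A duration is *unimodal* if its pmf is nondecreasing and then nonincreasing.

**Theorem 3.1.**

*(i) Every regenerative on/off load satisfying (A) has $\kappa<\kappa_0:=1.5\times10^8$.*

*(ii) A pool whose durations are both unimodal and non-deterministic satisfies (A) and has $\kappa<140$. If the two durations also have the same law, then $\kappa\le4$.*

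*Consequently, for a sufficiently small load-dependent $\varepsilon$, a design of the form (7) is competitive on $\mathcal R_\varepsilon$ with ratio $\kappa_0$, $140$, or any prescribed number above $4$, respectively.*

For pools, this also bounds the ratio of linear to optimal prediction error, uniformly over all linear functionals of future consumption.

Some structural assumption is needed. Consider an on/off load whose only decision is between the power profiles $100$ and $011$, each followed by the same random wait. Then $K$ is proportional to $1-z-z^2$, which vanishes in the disk.

In the simulations of [1], the switching probabilities are $q_i=\varrho((i/48)^d)$ with $d>0$. Here $\varrho(v)=32v^6$ for $v\le\frac12$, and $\varrho(v)=1-32(1-v)^6$ otherwise. Since $v\varrho'(v)/\varrho(v)$ is nonincreasing, the increasing sequence $q_i$ is log-concave. The ratio $(1-q_i)q_{i+1}/q_i$ of successive duration probabilities therefore decreases, and part (ii) applies.

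### A. The transfer function

Let $f_m(z)$ be the generating function of the length of a period in mode $m$. Let $f_x(z)$ be that of the number of further steps in the current mode, after the action *stay* at $x$. Write $\bar m$ for the opposite mode.

**Lemma 3.2.** *For a regenerative load, $K$ has one orthonormal coordinate for each $x$ with $0<q(x)<1$. For $x\in\mathsf X_m$ it equals*
$$\sqrt{\pi_0(x)q(x)(1-q(x))}\ \frac{(1-f_x(z))(1-f_{\bar m}(z))}{(1-z)(1-f_\oplus(z)f_\ominus(z))}.\tag{8}$$

*Proof.* The space $\mathcal H$ has one dimension for each such $x$. The corresponding coordinate of $K(z)$ is the square root in (8) times a difference: the value of $\mathbb E\sum_kz^k\mathcal U(X_{k+1})$ under the action leading to mode $\oplus$, minus its value under the other action.

For $|z|<1$, let $V_m$ be this expected sum when $X_1\sim\rho_m$. Regeneration gives
$$V_\oplus=\frac{1-f_\oplus}{1-z}+f_\oplus V_\ominus,\qquad V_\ominus=f_\ominus V_\oplus .$$
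The difference is $(1-f_x)\big((1-z)^{-1}-V_\ominus\big)$ for $x\in\mathsf X_\oplus$, and $(1-f_x)V_\oplus$ for $x\in\mathsf X_\ominus$. Solving for $V_\oplus$ and $V_\ominus$ gives (8). ∎

### B. The universal bound

*Proof of Theorem 3.1(i).* Fix $|z|<1$. For $|w|=1$ put $d(w)=|w-z|/(1-|z|)\ge1$. Factoring $w^n-z^n$ gives $|w^n-z^n|\le d(w)(1-|z|^n)$. Every probability generating function $f$ therefore satisfies
$$|f(w)-f(z)|\le d(w)\big(1-f(|z|)\big)\le d(w)\,|1-f(z)|,$$
and hence
$$|1-f(w)|\le2d(w)\,|1-f(z)|.\tag{9}$$

Let $\Phi(z)=(1-z)(1-f_\oplus f_\ominus)$. By (8), each coordinate of $\Phi K$ is a constant times two factors of the form $1-f$. Applying (9) to both gives
$$|\Phi(w)|\,\|K(w)\|\le4d(w)^2\,|\Phi(z)|\,\|K(z)\|.$$

Take logarithms and integrate over $w$ against the Poisson kernel at $z$. The integral of $\log\|K\|$ is $\log|W(z)|$. The function $\Phi$ is stable and has no zero in the open disk, so the integral of $\log|\Phi|$ is $\log|\Phi(z)|$. The factor that carries the resonances thus cancels. Since $|w-z|=|1-\bar zw|$, the integral of $\log d$ is $\log(1+|z|)\le\log2$. We obtain
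$$|W(z)|\le16\,\|K(z)\|.$$

Together with the maximum principle, this gives $1/16\le\|\Theta(z)\|\le1$ throughout the disk. By (6), $\langle\Theta,G\rangle=1$ has a solution with $\|G\|_\infty<12000$. Proposition 2.2, applied to $M=G/W$, gives $\kappa<\kappa_0$. ∎

### C. Pools with unimodal durations

Let $\tau$ be a duration with generating function $f$, and put $q_i=\mathbb P(\tau=i\mid\tau\ge i)$. Define a polynomial vector $k$, with coordinates indexed by the $i$ for which $0<q_i<1$:
$$k_i(z)=\sqrt{\mathbb P(\tau\ge i)q_i(1-q_i)}\ \frac{1-\mathbb E[z^{\tau-i}\mid\tau>i]}{1-z}.$$
For a pool, $\pi_0(m,i)=\mathbb P(\tau_m\ge i)/\mathbb E[\tau_\oplus+\tau_\ominus]$. Hence (8) becomes
$$K=\beta\,(b_\ominus k^\oplus,\ b_\oplus k^\ominus),\qquad b_m=\frac{1-f_m}{1-z},\qquad \beta=\frac{1-z}{\sqrt{\mathbb E[\tau_\oplus+\tau_\ominus]}\,(1-f_\oplus f_\ominus)}.\tag{10}$$

Repeated use of the law of total variance gives, for any function $F$,
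$$\sum_{i\ge j}\mathbb P(\tau\ge i)q_i(1-q_i)\,\big|F(i)-\mathbb E[F(\tau)\mid\tau>i]\big|^2=\mathbb P(\tau\ge j)\operatorname{Var}(F(\tau)\mid\tau\ge j).\tag{11}$$
Taking $F(i)=z^i$ shows that $\|k(z)\|^2=(1-|f(z)|^2)/|1-z|^2$ on the circle, with value $\operatorname{Var}\tau$ at $z=1$.

*Proof of Theorem 3.1(ii).* Each support contains two consecutive integers, so $|f_m|<1$ on the closed disk except at $1$. Thus $\beta$ and $b_m$ are stable with stable inverses, and $k^\oplus$, $k^\ominus$ and $K$ satisfy (A).

*Step 1: $\kappa[k]\le4$.* Let $\sigma(j)=\mathbb P(\tau-\tau'=j)$, with $\tau'$ an independent copy of $\tau$. A unimodal pmf is a positive combination of indicators of nested intervals. The overlap of two nested intervals is nonincreasing as one of them is shifted in either direction. Hence $\sigma(j)$ is nonincreasing in $|j|$.

Put $\Lambda_t=\sum_{s\ge t}\lambda_s$. Coordinate $i$ of $(k^*\lambda)_t$ is the square root in $k_i$ times $\Lambda_t-\mathbb E[\Lambda_{t+\tau-i}\mid\tau>i]$. Substitute $s=t-i$ and apply (11) to obtain
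$$\mathcal V(\lambda)=\sum_s\operatorname{Var}\Lambda_{s+\tau}=\tfrac12\sum_{a,b\in\mathbb Z}\sigma(a-b)(\Lambda_a-\Lambda_b)^2,$$
$$\mathcal V_+(\lambda)=\sum_s\mathbb P(s+\tau\ge1)\operatorname{Var}(\Lambda_{s+\tau}\mid s+\tau\ge1)\ \ge\ \tfrac12\sum_{a,b\ge1}\sigma(a-b)(\Lambda_a-\Lambda_b)^2 .$$
The inequality follows by expressing each conditional variance through two independent copies and discarding the factor $1/\mathbb P(s+\tau\ge1)\ge1$.

Given $\lambda$ supported on $t\ge1$, choose $\lambda'$ so that the tail sums of $\lambda-\lambda'$ are the even reflection, $\Lambda_{1-a}=\Lambda_a$. This $\lambda'$ is finitely supported on $t\le0$. Since $a+b-1\ge|a-b|$ for $a,b\ge1$,
$$\mathcal V(\lambda-\lambda')=\sum_{a,b\ge1}\big[\sigma(a-b)+\sigma(a+b-1)\big](\Lambda_a-\Lambda_b)^2\le4\,\mathcal V_+(\lambda).$$
For equal laws, $K=\beta b_\oplus(k,k)$, so $\kappa\le4$.

*Step 2: the spectral factors.* Let $\ell(z)=\sum_{j\ge1}\ell_jz^j$ be the generating function of the strict ascending ladder height of the random walk with step law $\sigma$. The walk is symmetric, so Wiener–Hopf factorization [17, XII.3 and XVIII.3] states that $1-|f|^2$ is a positive constant times $|1-\ell|^2$ on the circle. The spectral factor of $\|k\|^2$ may therefore be taken to be a positive multiple of $(1-\ell)/(1-z)$.

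Conditioning on the last step gives $\ell_j=\sum_{i\ge0}g_i\sigma(i+j)$. Here $g_i$ is the expected number of visits to $-i$ before the walk becomes positive. Thus $\ell_j$ is nonincreasing, and the ladder law is a mixture of uniform laws on sets $\{1,\dots,n\}$. For such a uniform law and $0<\omega\le\pi$,
$$e^{-\mathrm i\omega/2}\big(1-\ell(e^{\mathrm i\omega})\big)=\frac{n\sin\omega-\sin n\omega}{2n\sin(\omega/2)}-\mathrm i\Big[\sin\frac\omega2+\frac{1-\cos n\omega}{2n\sin(\omega/2)}\Big].$$
This lies in the closed fourth quadrant, and so does any mixture. If $W_m$ is the spectral factor for $k^m$, it follows that $\operatorname{Re}(W_\ominus/W_\oplus)\ge0$ on the circle, and hence on the disk.

*Step 3: sharing between the modes.* The function
$$\frac{b_\oplus W_\ominus}{b_\ominus W_\oplus}=(1-f_\oplus)\cdot\frac1{1-f_\ominus}\cdot\frac{W_\ominus}{W_\oplus}$$
is a product of three functions that have no zeros and nonnegative real part in the disk. It therefore has an analytic cube root $\xi$ with $\operatorname{Re}\xi\ge0$. Define
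$$B_2=1+\sqrt2\,\xi+\xi^2,\qquad B_3=1+2\xi+2\xi^2+\xi^3,$$
$$S=1+(2+\sqrt2)\xi+(3+2\sqrt2)\xi^2,\qquad \tilde S=(3+2\sqrt2)+(2+\sqrt2)\xi+\xi^2 .$$
Expansion gives $S+\xi^3\tilde S=B_2B_3$. For imaginary $\xi$, equality holds in
$$1+|\xi|^6\le|B_3|^2,\qquad |S|^2+|\tilde S|^2\le(18+12\sqrt2)\,|B_2|^2 .$$
The Butterworth polynomials $B_2$ and $B_3$ have no zero with $\operatorname{Re}\xi\ge0$. The maximum principle extends both inequalities to that half-plane.

By Step 1 and Proposition 2.2, there are analytic $G^m$ with $\langle k^m,G^m\rangle=W_m$ and $\|G^m\|_\infty\le2$. Set
$$M=\frac{(S\,G^\oplus,\ \tilde S\,G^\ominus)}{\beta\, b_\ominus W_\oplus B_2B_3}.$$
This is bounded and analytic, and $\langle K,M\rangle=1$. On the circle,
$$\|K\|^2\|M\|^2\le4\,\frac{1+|\xi|^6}{|B_3|^2}\cdot\frac{|S|^2+|\tilde S|^2}{|B_2|^2}\le4(18+12\sqrt2)<140 .$$
Proposition 2.2 completes the proof. ∎

### D. Memoryless designs

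A *smooth memoryless design* is a family of policies $\phi_\zeta$ supported on $\mathsf E$, with $\phi_0$ nominal. We require a nonzero derivative at $\zeta=0$, and that $\phi_\zeta\to\phi_0$ only as $\zeta\to0$. The BA chooses a deterministic scalar sequence $\zeta_t$, and each load independently uses $\phi_{\zeta_t}$. The sequence may come from mean-field feedback as in [1], from a scalar filter as in [5], or from a forecast.

**Proposition 3.3.** *For each $\gamma<\infty$ there is a pool satisfying (A) for which no smooth memoryless design is $\gamma$-competitive on any $\mathcal R_\varepsilon$. This holds even if $\zeta$ depends on the whole reference.*

*Proof.* Fix an integer $n>2\gamma\kappa_0$, and let $L\ge2$ be an integer. Off periods have length one. An operating pump switches off with probability $\eta L^{-j}$ at age $L^n-L^j$, for $0\le j<n$. It switches off surely at age $L^n$, and at no other age. The chain is aperiodic. By (10), $K=\beta k^\oplus$, and (A) holds because the coordinate $j=0$ of $k^\oplus$ is a positive constant.

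As $\eta\to0$,
$$\eta^{-1/2}(1-z)k^\oplus(z)\to\big(L^{-j/2}(1-z^{L^j})\big)_{0\le j<n}.$$
At $z_j=\exp(\mathrm i\pi L^{-j})$, coordinate $j$ of the limit has modulus $2L^{-j/2}$. Every other coordinate is smaller by a factor $O(L^{-1/2})$. Any $e\in\mathcal H$ has a coordinate with $e_j^2\le\|e\|^2/n$. So for large $L$ and then small $\eta$, every $e$ has an index $j$ with
$$|\langle K(z_j),e\rangle|^2\le\tfrac2n\|K(z_j)\|^2\|e\|^2.\tag{12}$$

Suppose a design is $\gamma$-competitive. Let $e=\partial_\zeta\log\phi_\zeta|_{\zeta=0}$ and $H=\langle K,e\rangle$, and choose $j$ as in (12). Put $r_t=\operatorname{Re}z_j^t$ for $1\le t\le T$. Take a stable $M$ satisfying (4) with $\kappa_M<\kappa_0$. By Lemma A.1 below, $J^*(\delta r)\le\frac12\delta^2\|Mr\|_2^2+O(\delta^3)$ as $\delta\to0$.

The design then has cost $O(\delta^2)$. The same lemma forces $u_t=O(\delta)$, and hence $\zeta_t=O(\delta)$ and $u_t=\zeta_te+o(\delta)$. Along a subsequence, $\zeta/\delta\to v$, where
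$$Hv=r,\qquad \|e\|^2\|v\|_2^2\le\gamma\|Mr\|_2^2 .$$
Therefore $\|r\|_2^2\le\|v\|_2\|H^*r\|_2\le\sqrt\gamma\,\|e\|^{-1}\|Mr\|_2\|H^*r\|_2$. Divide by $\|r\|_2^2$ and let $T\to\infty$. With (12) this gives
$$1\le\gamma\|e\|^{-2}\|M(z_j)\|^2|H(z_j)|^2\le2\gamma\kappa_0/n,$$
a contradiction. ∎

## IV. Conclusions

For nondegenerate regenerative on/off loads and a small ramp limit, central control and a perfect forecast together reduce the entropy cost of tracking by at most a constant factor. Several questions remain.

(i) How large can the ramp limit be for a given load? The proof gives no useful estimate.

(ii) What is the best constant in Theorem 3.1(i)? The general estimate (6) is probably very wasteful here.

(iii) Thermostatic loads retain their temperature when they switch. Theorem 2.3 applies to their finite models when $K$ has no zero in the closed disk, but Theorem 3.1 does not. Which physical assumptions give a uniform bound for them?

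## Appendix

### A. Estimates for the one-step cost

Write $|\cdot|$ for the $\ell^1$ norm of a measure.

**Lemma A.1.** *There is a constant $C$, depending only on the load, such that every pmf $\nu=\mu\phi_0+\nu_0u$ satisfies:*

*(a) $\|u\|^2\le Cc(\nu)$.*

*(b) $c(\nu)\ge\langle u,g\rangle-\frac12\|g\|^2-C\|g\|^2(\|g\|+|\mu-\pi_0|)$ for all $g\in\mathcal H$ with $\|g\|\le1$.*

*(c) $\big|c(\nu)-\frac12\|u\|^2\big|\le C|\nu-\nu_0|\,\|u\|^2$ if $|\nu-\nu_0|\le1/C$.*

*Proof.* Part (a) follows from Pinsker's inequality $|\nu_0u|^2\le2c(\nu)$. For (b), the variational formula for relative entropy gives
$$c(\nu)\ge\nu(g)-\sum_x\mu(x)\log\sum_a\phi_0(a\mid x)e^{g(x,a)} .$$
Here $\nu(g)=\langle u,g\rangle$, and the logarithm is at most $\frac12\sum_a\phi_0g^2+C\|g\|^3$. For (c), write $c(\nu)=\sum\mu\phi_0[(1+v)\log(1+v)-v]$ with $v=\pi_0u/\mu$, and expand. ∎

Fix a stable $M$ with $\langle K,M\rangle=1$. From now on $C$ may also depend on $M$. For $u\in\mathcal H$ put
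$$\bar\nu[u]=\Big(\pi_0+\sum_{k\ge0}(\nu_0u)QP_0^k\Big)\phi_0+\nu_0u .$$
The stationary pmfs are exactly the nonnegative $\bar\nu[u]$, and the output of $\bar\nu[u]$ is $\langle K(1),u\rangle$. Let $I(y)$ be the minimum of $c$ over stationary pmfs with output $y$. This function is convex, continuous in the interior of $\mathsf Y$, and positive for $y\ne0$.

**Lemma A.2.** *For each sufficiently small $\theta>0$ there is a Lipschitz map $\bar u:\mathsf Y_0\to\mathcal H$, equal to $yM(1)$ for $|y|\le3\theta$, such that for all $y\in\mathsf Y_0$,*
$$\langle K(1),\bar u(y)\rangle=y,\qquad\bar\nu[\bar u(y)]>0\text{ on }\mathsf E,\qquad c(\bar\nu[\bar u(y)])\le(\kappa_M+C\theta)I(y).\tag{13}$$

*Proof.* For small $y$, Lemma A.1(c) gives
$$I(y)\le c(\bar\nu[yM(1)])\le\tfrac12(1+C|y|)\,y^2\|M(1)\|^2 .$$
By (a), a minimizer for $I(y)$ has $|\mu-\pi_0|\le C|y|$. Then (b), with $g=yK(1)/\|K(1)\|^2$, gives $I(y)\ge\frac12(1-C|y|)y^2/\|K(1)\|^2$. Thus $yM(1)$ satisfies (13) for $|y|<4\theta$.

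Now let $y\in\mathsf Y_0$ with $|y|\ge4\theta$. Mix a minimizer for $I(y/(1-\eta))$ with $\nu_0$, using weights $1-\eta$ and $\eta$. For small $\eta$ this is a positive pmf $\bar\nu[u]$ with output $y$ and cost less than $(1+\theta)I(y)$. By continuity, $y'\mapsto u+(y'-y)M(1)$ satisfies (13) on a neighborhood of $y$ contained in $\{|y'|>3\theta\}$.

For each $y$, the conditions (13) are convex in $\bar u(y)$. A finite smooth partition of unity therefore joins these local choices. ∎

### B. Achievability: proof of Theorem 2.3(i)

Choose $M$ with $\kappa_M<\gamma$, and set $\psi(y)=\bar u(y)-yM(1)$. Constants $C$ do not depend on $\theta$, $\varepsilon$, $T$, $r$ or $N$. A term $o(1)$ tends to zero as $\varepsilon\to0$ with $\theta$ fixed, uniformly over $T$, $r\in\mathcal R_\varepsilon$ and all strategies. Sequences vanish for $t\le0$. Sums, norms and adjoints are taken over $1\le t\le T$.

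Let $\chi$ be the continuous piecewise linear function that equals $1$ on $[-\theta,\theta]$ and falls linearly to $0$ at $\pm2\theta$, remaining $0$ beyond. Put
$$\chi_t=\chi(r_t),\qquad w_t=1-\chi_t^2,\qquad v=Mr,\qquad \Pi=MK .$$
The weights $\chi_t^2$ and $w_t$ separate the times at which the reference is small from those at which it is large.

*Step 1: feasibility.* If $F$ is stable and $s$ has increments $o(1)$, then $(Fs)_t=F(1)s_t+o(1)$. Since $\langle K(1),\psi(y)\rangle=0$, equations (1) and (7) give
$$\nu_t=\bar\nu[\bar u(r_t)]+o(1).\tag{14}$$
By (13) and compactness, $\nu_t\ge\alpha>0$ for small $\varepsilon$. By Proposition 2.1, the design tracks $r$ at cost $J=\sum c(\nu_t)$.

*Step 2: cost of the design.* If $w_t>0$, then $|r_t|>\theta$. In that case (13) and (14) give
$$c(\nu_t)\le(\kappa_M+C\theta)I(r_t)+o(1)r_t^2 .$$
If $\chi_t>0$, then $|\nu_t-\nu_0|\le C\theta$, so $c(\nu_t)\le\frac12(1+C\theta)\|u_t\|^2$. At such times $\psi(r_{t-k})=0$ for $0\le k\le\theta/\varepsilon$. Only the geometric tail of the filter $\mathrm{Id}-\Pi$ then contributes to $u_t-v_t$. Since $\psi$ is Lipschitz and $\psi(0)=0$, we get $\|\chi(u-v)\|_2=o(1)\|r\|_2$. Therefore
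$$J\le\tfrac12(1+C\theta)\|\chi v\|_2^2+(\kappa_M+C\theta)\sum w_tI(r_t)+o(1)\|r\|_2^2.\tag{15}$$

Now take any strategy of finite cost that tracks $r$. Denote its variables in Proposition 2.1 by $\nu_t',\mu_t',u_t'$. Put $c_t'=c(\nu_t')$ and $J'=\sum c_t'$, so that its cost is at least $J'$. Lemma A.1(a), (1) and (2) give
$$\|u'\|_2^2+\sum|\mu_t'-\pi_0|^2+\|r\|_2^2\le CJ'.\tag{16}$$

*Step 3: small values of the reference.* We have $v=\Pi u'$ and $\|\Pi\|^2\le\kappa_M$. Since $|\chi_t-\chi_{t-k}|\le k\varepsilon/\theta$, the commutator $\chi\Pi-\Pi\chi$ has norm $o(1)$. Set $g=\kappa_M^{-1}\Pi^*v$. Commuting $\chi$ with $\Pi$ and $\Pi^*$, and using (16), we obtain
$$\langle\chi u',\chi g\rangle=\kappa_M^{-1}\|\chi v\|_2^2+o(1)J',\qquad \|\chi g\|_2^2\le\kappa_M^{-1}\|\chi v\|_2^2+o(1)J'.$$

Each $g_t$ is a combination of the $r_s$ with coefficients decaying geometrically in $|t-s|$. Hence $\|g_t\|\le C(|r_t|+\varepsilon)\le C\theta$ whenever $\chi_t>0$. Apply Lemma A.1(b) at these times, multiply by $\chi_t^2$, and sum. By (16) and the Cauchy–Schwarz inequality, the error terms total at most $C\theta J'$. Thus
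$$\tfrac12\|\chi v\|_2^2\le\kappa_M\sum\chi_t^2c_t'+(C\theta+o(1))J'.\tag{17}$$

*Step 4: large values of the reference.* Let $L=\lfloor\varepsilon^{-1/2}\rfloor$. If $w_t>0$, then $t>\theta/\varepsilon\ge L$ for small $\varepsilon$. Let $\hat\nu_t$ be the average of $\nu_s'$ over $t-L<s\le t$. The difference between $\hat\nu_tQ$ and the state marginal of $\hat\nu_t$ is $(\mu_t'-\mu_{t-L}')/L$. Also $(\hat\nu_tQ)(\mathcal U)=y^0+r_t+O(L\varepsilon)$.

As $\varepsilon\to0$, every limit point of $(\hat\nu_t,r_t)$ therefore consists of a stationary pmf and its output. Compactness and the continuity of $c$ and $I$ give $I(r_t)\le c(\hat\nu_t)+o(1)$. By convexity of $c$, and since $|r_t|>\theta$,
$$I(r_t)\le\frac1L\sum_{t-L<s\le t}c_s'+o(1)r_t^2 .$$
In this window $w_t\le w_s+2L\varepsilon/\theta$. Multiplying by $w_t$, summing, and using (16) gives
$$\sum w_tI(r_t)\le\sum w_tc_t'+o(1)J'.\tag{18}$$

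Substitute (16)–(18) into (15). Since $\chi_t^2+w_t=1$,
$$J\le(\kappa_M+C\theta+o(1))\,J'.$$
Choose $\theta$, and then $\varepsilon$, so that the factor is at most $\gamma$. Taking the infimum over strategies proves (i). ∎

### C. Converse: proof of Theorem 2.3(ii)

Suppose a causal controller is $\gamma$-competitive. Fix $\lambda\ne0$ supported on $[1,T]$, and let $h$ be as in (5). On $\mathbb Z$, put $r=Wh$ and $v=\Theta^*h$. Then $r_t=0$ for $t\le0$. Since $\Theta\Theta^*=\mathrm{Id}$ on $\ell^2(\mathbb Z)$,
$$Kv=r,\qquad\|v\|_2=\|h\|_2,\qquad\sum_t\lambda_tr_t=\|h\|_2^2 .$$
Let $v^n=\mathbb 1_{t>-n}v$ and $u^n=v^n+M(r-Kv^n)$. The sequence $u^n$ is supported on $t>-n$, satisfies $Ku^n=r$, and converges to $v$ in $\ell^2$.

Start the loads at time $-n$, and use the reference $\delta r$ on $-n<t\le T$. For small $\delta$ this reference belongs to $\mathcal R_\varepsilon$, and the control $\delta u^n$ is feasible. Lemma A.1(c) gives
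$$J^*(\delta r)\le\tfrac12\delta^2\|u^n\|_2^2+O(\delta^3).$$

During the first $n$ steps, the causal controller acts as it does for the zero reference, on which its cost must vanish. Its control $u'$ is therefore zero for $t\le0$. Since $Ku'=\delta r$,
$$\sum_{t\ge1}\langle u_t',(K^*\lambda)_t\rangle=\delta\|h\|_2^2 .$$
Its cost is $O(\delta^2)$, so $\mu_t'=\pi_0+O(\delta)$. Apply Lemma A.1(b) with $g_t=\delta\|h\|_2^2(K^*\lambda)_t/\mathcal V_+(\lambda)$ and sum over $1\le t\le T$. The cost is at least
$$\frac{\delta^2\|h\|_2^4}{2\,\mathcal V_+(\lambda)}-O(\delta^3).$$
Letting $\delta\to0$ and then $n\to\infty$ gives $\gamma\ge\|h\|_2^2/\mathcal V_+(\lambda)$. By (3) and (5), the supremum over $\lambda$ is $\kappa$. ∎
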